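\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{informalthm}{Informal Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Feature emergence via rescaled convolution: a short proof for modular addition and group composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks trained on modular addition learn Fourier features. \citet{morwani} explained this by proving that, in a sufficiently wide quadratic network of maximum margin, each neuron is a sinusoid of one frequency and no frequency is missing. We give a short proof of their theorem, including the exact margin, the phase relation and the width bound. The idea is to rescale convolution so that it becomes ordinary multiplication in orthonormal Fourier coordinates. The margin bound is then a single chain of elementary inequalities, and the features can be read off from its equality case. With matrices in place of complex numbers, the same argument proves their theorem on finite groups with real representations.
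\end{abstract}

\section{Introduction}\label{sec:intro}

Many different networks fit the multiplication table of a finite group, but training keeps producing the same kind. \citet{nanda} found sinusoidal weights in networks trained on modular addition, and \citet{chughtai} found irreducible representations in networks trained on other groups. One route to an explanation goes through margins. For homogeneous networks that can separate the data, the global minimizers of regularized cross-entropy approach the maximum normalized margin as the regularization vanishes \citep{wei}.

\paragraph{Morwani et al.'s theorem.}
\citet{morwani} carried out this program for one-hidden-layer networks with quadratic activations and the $L_{2,3}$ norm.

\begin{informalthm}[Modular addition]
At width $m\ge 4(p-1)$, the maximum margin for addition modulo $p$ has a closed form. In any network that attains it:
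\begin{itemize}
\item The three weight vectors of a neuron are sinusoids with a common frequency and amplitude, and the two input phases add up to the output phase.
\item Every nonzero frequency occurs.
\end{itemize}
\end{informalthm}

Their proof sets up a max--min framework and then makes three separate calculations: one finds the optimal neurons, one builds an optimal network, and one shows that all frequencies occur. Their extension to other groups needs a further, longer argument. How much of this work does the result require?

\paragraph{Our Contributions.}
\begin{itemize}
\item We prove the modular addition theorem in full from two short lemmas about a rescaled convolution $u\circ v$. Optimal neurons turn out to be multiples of $(u,v,u\circ v)$, so the phase relation just says that arguments add when complex numbers are multiplied.
\item We deduce the theorem for groups with real representations from the same two lemmas. The only input from representation theory is the orthonormal basis of matrix coefficients.
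\end{itemize}
The table shows what replaces each part of the original proof. Its numbering refers to the arXiv version of \citet{morwani}.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.29\textwidth}}
\hline
Step & Original proof & This proof\\
\hline
Reduction to one neuron & Max--min certificate pairs (Lemmas 2, 3, 5, 6) & A minimum is at most an average\\
Optimal neurons & Optimization over phases, amplitudes and the allocation of norm to frequencies (F.1) & $\sum x_\zeta y_\zeta\le\sum x_\zeta\sum y_\zeta$ for nonnegative terms\\
Optimal network & A trigonometric expansion, eight phase triples and an exponential sum (F.2) & Write the group law in an orthonormal basis\\
All frequencies & A three-dimensional Fourier transform of the logits (F.3) & The output weights and the constants must span\\
Other groups & Seven more lemmas and another three-dimensional transform (I) & The same argument\\
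\hline
\end{tabular}
\end{center}

Two works are especially close to this one. From \citet{morwani} we keep the strategy of bounding the margin by a weighted average and matching the bound with a construction. Our weights and our optimal network agree with theirs up to normalization and signs. \citet{derksen} computed the singular values of multiplication in a complex group algebra, and our rescaling amounts to setting the nontrivial ones equal to $1$. We assume no result from either paper. Appendix~\ref{app:related} gives more detail.

\textbf{Paper organization:} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:approach} states the two lemmas. Sections~\ref{sec:cyclic} and~\ref{sec:group} apply them to cyclic groups and to groups with real representations, and Section~\ref{sec:discussion} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

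Let $G$ be a group of finite order $n\ge2$, written multiplicatively. We give $\R^G$ the Euclidean inner product and norm. We write $e_a$ for the standard basis vectors, $\one$ for the all-ones vector, and $\one^\perp$ for the space of vectors whose entries sum to zero. \emph{Convolution} is the bilinear extension of the group law $e_a*e_b=e_{ab}$:
\[
u*v=\sum_{a,b\in G}u(a)v(b)\,e_{ab}.
\]
Note that $e_a*\one=\one*e_a=\one$, and that $\one^\perp$ is closed under convolution.

A \emph{neuron} is a triple $\omega=(u,v,w)$ of vectors in $\R^G$, with $\|\omega\|^2=\|u\|^2+\|v\|^2+\|w\|^2$. A network of width $m$ is a list $\theta=(\omega_1,\dots,\omega_m)$ of neurons. Its output and norm are
\[
f(\theta,a,b)=\sum_{j=1}^m\big(u_j(a)+v_j(b)\big)^2w_j\in\R^G,
\qquad
\|\theta\|_{2,3}=\Big(\sum_{j=1}^m\|\omega_j\|^3\Big)^{1/3}.
\]
The task is to predict $ab$ from $(a,b)$ for all $a,b\in G$. We call the numbers
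\[
f(\theta,a,b)[ab]-f(\theta,a,b)[c]\qquad(a,b,c\in G,\ c\ne ab)
\]
the \emph{gaps} of $\theta$. The \emph{margin} $h(\theta)$ is the smallest gap. The \emph{maximum margin} $\gamma^*$ is the maximum of $h(\theta)$ over networks of width $m$ with $\|\theta\|_{2,3}\le1$, and a maximizer is a \emph{maximum margin network}.

\section{Theoretical Approach}\label{sec:approach}

Fix a real symmetric matrix $L$ indexed by $G$, and define the \emph{rescaled convolution}
\[
u\circ v:=L(u*v).
\]
Throughout this section we assume two conditions.
\begin{enumerate}[label=\textbf{C.\arabic*}]
\item\label{c1} $L\one=0$, and all off-diagonal entries of $L$ are negative.
\item\label{c2} $\|u\circ v\|\le\|u\|\,\|v\|$ for all $u,v\in\R^G$.
\end{enumerate}
The first says that $L$ is the Laplacian of a complete graph with positive edge weights. For modular addition, $L$ will simply subtract the mean and multiply by a constant.

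\subsection{The Upper Bound}

Call a neuron \emph{tight} if it equals $\lambda\,(u,v,u\circ v)$, where $\lambda\ge0$ and $u$, $v$, $u\circ v$ are all unit vectors. The zero neuron counts as tight.

\begin{lemma}\label{lem:bound}
Every network with $\|\theta\|_{2,3}\le1$ satisfies
\[
h(\theta)\le\gamma_L:=\frac{2}{3\sqrt3\,n\tr L}.
\]
Equality holds if and only if $\|\theta\|_{2,3}=1$, all gaps are equal, and all neurons are tight. In that case $w_1,\dots,w_m$ and $\one$ together span $\R^G$.
\end{lemma}

The proof, in Appendix~\ref{app:approach}, evaluates one sum in two ways: by data points and by neurons.

\subsection{A Matching Network}

\begin{lemma}\label{lem:network}
Let $B$ be an orthonormal basis of $\one^\perp$, and let $N$ be the number of ordered pairs $(u,v)\in B^2$ with $u*v\ne0$. Suppose that $u\circ v=(u*v)/\|u*v\|$ for each such pair. Then $\gamma^*=\gamma_L$ for every width $m\ge2N$.
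\end{lemma}

The network stores the multiplication table of $B$, using two neurons for each nonzero entry. This proof is also in Appendix~\ref{app:approach}.

\subsection{Plan for the case studies}

In each case we choose $L$ so that $\circ$ multiplies Fourier coefficients. We check \ref{c1} and \ref{c2}, and apply Lemma~\ref{lem:network} to the Fourier basis to obtain $\gamma^*$. The equality case of Lemma~\ref{lem:bound} then describes every maximum margin network.

\section{Cyclic groups (modular addition)}\label{sec:cyclic}

Let $G=\Z_p$ with $p\ge3$ odd. The original statement takes $p$ prime, which we will not need. A \emph{frequency} is an element of $\{1,\dots,\frac{p-1}{2}\}$.

\begin{theorem}[\citealp{morwani}, Theorem 7]\label{thm:cyclic}
If $m\ge4(p-1)$, then
\[
\gamma^*=\sqrt{\frac{2}{27}}\cdot\frac{1}{p^{1/2}(p-1)},
\]
and every maximum margin network has the following properties.
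\begin{enumerate}
\item Each neuron $(u,v,w)$ has the form
\begin{align*}
u(a)&=\lambda\cos(\alpha+2\pi\zeta a/p),\\
v(b)&=\lambda\cos(\beta+2\pi\zeta b/p),\\
w(c)&=\lambda\cos(\alpha+\beta+2\pi\zeta c/p)
\end{align*}
for some $\lambda,\alpha,\beta\in\R$ and some frequency $\zeta$.
\item Each frequency is used by a nonzero neuron.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
The Fourier transform identifies $\one^\perp$ isometrically with $\mathbb{C}^{(p-1)/2}$. For $L=\sqrt{2/p}\,(I-\one\one^\top/p)$, it turns $\circ$ into the coordinatewise product. The coordinatewise product of two unit vectors has norm at most $1$, with equality only when both are supported on one common coordinate. This gives \ref{c2} and the form of the tight neurons. The cosine and sine of each frequency give four nonzero products, so $2N=4(p-1)$. A missing frequency would contradict the spanning statement of Lemma~\ref{lem:bound}. Appendix~\ref{app:cyclic} has the details.
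\end{proof}

\section{Finite Groups with Real Representations}\label{sec:group}

\subsection{Background and Notation}

Suppose that every irreducible complex representation of $G$ can be realized over $\R$, and hence by orthogonal matrices. Let $R$ range over such realizations of the \emph{nontrivial} irreducible representations, one from each equivalence class. Write $d_R$ for the dimension of $R$ and $\chi_R(g)=\tr R(g)$ for its character.

We use one textbook fact, which is Schur orthogonality together with the count $1+\sum_Rd_R^2=n$ \citep[\S\S2.2, 2.4]{serre}: the vectors
\begin{equation}\label{eq:schur}
\rho^R_{rs}(a):=\sqrt{d_R/n}\;R(a)_{rs}\qquad(1\le r,s\le d_R)
\end{equation}
form an orthonormal basis of $\one^\perp$. Let $V_R$ be the span of the $d_R^2$ vectors that come from $R$.

\subsection{The Result}

\begin{theorem}[\citealp{morwani}, Theorem 9]\label{thm:group}
Let $G$ be as above, and suppose that $\sum_Rd_R^{3/2}\chi_R(g)<0$ for every $g$ other than the identity. If $m\ge2\sum_Rd_R^3$, then
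\[
\gamma^*=\frac{2}{3\sqrt{3n}}\cdot\frac{1}{\sum_Rd_R^{5/2}},
\]
and every maximum margin network has the following properties.
\begin{enumerate}
\item For each neuron $(u,v,w)$ there is an $R$ with $u,v,w\in V_R$.
\item Each $R$ is used in this way by a nonzero neuron.
\end{enumerate}
\end{theorem}

Here $L$ multiplies $V_R$ by $\sqrt{d_R/n}$, and the hypothesis on characters is exactly condition \ref{c1}. The proof is in Appendix~\ref{app:group}.

\section{Discussion}\label{sec:discussion}

Each part of the two theorems has a simple source. A neuron uses one frequency or representation because different ones multiply to zero, so mixing them wastes norm. All of them occur because the network must be able to output every $e_c$, up to scale and an additive constant. The width is twice the number of nonzero entries in the multiplication table of the Fourier basis, and the margin is determined by a trace.

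Like the original argument, ours relies on the quadratic activation and the $L_{2,3}$ norm. We have not revisited the separate result of \citet{morwani} on sparse parity, whose proof is already a short calculation.

\appendix
\part*{Appendix}

\textbf{Appendix Organization:} Appendix~\ref{app:related} covers earlier work. Appendices~\ref{app:approach} and~\ref{app:cyclic} together are the entire proof of Theorem~\ref{thm:cyclic}. Appendix~\ref{app:group} proves Theorem~\ref{thm:group}.

\section{Further Related Work}\label{app:related}

\textbf{Margin maximization.} Both theorems are due to \citet{morwani}. So are several ingredients that we reuse: averaging over incorrect labels, the cancellation of the terms $u(a)^2$ and $v(b)^2$, balancing the three norms by AM--GM, and forming a product from two neurons. Their class weights are proportional to the off-diagonal entries of our $L$. The network of Lemma~\ref{lem:network} is their memorizing network (their Appendix~D) with the standard basis replaced by $B$. They give that network as a suboptimal example, but in the Fourier basis it becomes their optimal one. The only other proof of Theorem~\ref{thm:cyclic} that we know is that of \citet{li}, who extend it to sums of $k$ inputs. They retain the max--min framework and the three separate calculations.

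\textbf{Tensor norms.} \citet[Theorem 1.11 and Corollary 1.12 of the arXiv version]{derksen} shows that each irreducible representation of dimension $d$ contributes $d^3$ singular values $\sqrt{n/d}$ to the multiplication tensor of $\mathbb{C}G$. Its nuclear norm is therefore $\sqrt n\sum d^{5/2}$. Apart from the trivial representation, these are the quantities that appear in Theorem~\ref{thm:group}. In that language \ref{c2} bounds a spectral norm, and Lemma~\ref{lem:bound} joins the usual duality between spectral and nuclear norms to the standard formula for a graph Laplacian.

\textbf{Training on algebraic tasks.} \citet{gromov} gave sinusoidal weights that solve modular addition, and \citet{tian} constructed global minimizers of the squared loss for abelian groups. \citet{kunin}, \citet{marchetti} and \citet{he} derive Fourier and representation-theoretic features from training dynamics. The first two of these solve single-neuron maximization problems closely related to the one behind Lemma~\ref{lem:bound}.

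\section{Proofs for the Theoretical Approach}\label{app:approach}

Since $L$ is symmetric and $L\one=0$, its range lies in $\one^\perp$. In particular, $u\circ v\in\one^\perp$ for all $u,v$.

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Let $S=\sum_{a,b}\big(Lf(\theta,a,b)\big)[ab]$. By \ref{c1}, for $y\in\R^G$ and $x\in G$,
\[
(Ly)[x]=\sum_{c\ne x}|L_{xc}|\,\big(y[x]-y[c]\big),
\qquad\text{where}\quad\sum_{c\ne x}|L_{xc}|=L_{xx}.
\]
Each $x$ equals $ab$ for $n$ pairs $(a,b)$. So $S$ is a linear combination of all the gaps, with positive coefficients that sum to $n\tr L$.

On the other hand, a neuron $(u,v,w)$ contributes $\sum_{a,b}(u(a)+v(b))^2\,(Lw)[ab]$ to $S$. As $Lw\in\one^\perp$, the terms with $u(a)^2$ vanish on summing over $b$, and those with $v(b)^2$ vanish on summing over $a$. What remains is $2\langle u*v,Lw\rangle=2\langle u\circ v,w\rangle$. Hence
\begin{align*}
n\tr(L)\,h(\theta)\le S=2\sum_j\langle u_j\circ v_j,w_j\rangle
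&\le2\sum_j\|u_j\|\,\|v_j\|\,\|w_j\|\\
&\le\frac{2}{3\sqrt3}\sum_j\|\omega_j\|^3\le\frac{2}{3\sqrt3}.
\end{align*}
The second inequality is Cauchy--Schwarz with \ref{c2}, and the third is AM--GM. This proves the bound.

The first inequality is an equality exactly when all gaps are equal, and the last exactly when $\|\theta\|_{2,3}=1$. The middle two hold neuron by neuron. AM--GM is an equality exactly for neurons $\lambda(u,v,w)$ with $\lambda\ge0$ and unit vectors $u,v,w$. For such a neuron with $\lambda>0$, the second inequality is an equality exactly when $\langle u\circ v,w\rangle=1$. Since $\|u\circ v\|\le1$, this means $w=u\circ v$, that is, the neuron is tight.

Finally, if all gaps equal $\gamma_L>0$, then $f(\theta,a,b)-\gamma_Le_{ab}$ is a multiple of $\one$. As $f(\theta,a,b)$ is a linear combination of the $w_j$, every $e_{ab}$ lies in the span of $w_1,\dots,w_m,\one$.
\end{proof}

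\begin{proof}[Proof of Lemma~\ref{lem:network}]
For each of the $N$ pairs, take the two tight neurons
\[
\lambda\,(u,\,v,\,u\circ v)\quad\text{and}\quad\lambda\,(u,\,-v,\,-u\circ v),
\qquad\text{where }4\lambda^3=\|u*v\|.
\]
Since $(x+y)^2-(x-y)^2=4xy$, their outputs add up to $u(a)v(b)\,(u*v)$. Projecting $e_a$ onto $\one^\perp$ gives $\sum_{u\in B}u(a)\,u=e_a-\one/n$. So the whole network outputs
\[
\sum_{u,v\in B}u(a)v(b)\,(u*v)=(e_a-\one/n)*(e_b-\one/n)=e_{ab}-\one/n,
\]
and all its gaps are equal. Rescale it to norm $1$ and add $m-2N$ zero neurons. By Lemma~\ref{lem:bound} the result has margin $\gamma_L$, and no network does better.
\end{proof}

\section{Proof for cyclic groups (Theorem~\ref{thm:cyclic})}\label{app:cyclic}

\begin{proof}
As $\zeta$ ranges over the frequencies, the vectors $\sqrt{2/p}\,\cos(2\pi\zeta a/p)$ and $-\sqrt{2/p}\,\sin(2\pi\zeta a/p)$, indexed by $a\in\Z_p$, form the usual real Fourier orthonormal basis $B$ of $\one^\perp$. The coordinates of $u\in\R^G$ along these two vectors are the real and imaginary parts of
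\[
\hat u(\zeta):=\sqrt{2/p}\,\sum_au(a)\,e^{-2\pi i\zeta a/p}.
\]
Multiplying two such sums gives $\widehat{u*v}=\sqrt{p/2}\;\hat u\,\hat v$. Thus for $L=\sqrt{2/p}\,(I-\one\one^\top/p)$ we have
\begin{equation}\label{eq:product}
\widehat{u\circ v}(\zeta)=\hat u(\zeta)\,\hat v(\zeta).
\end{equation}
Condition \ref{c1} is clear. Condition \ref{c2} holds because
\begin{equation}\label{eq:key}
\|u\circ v\|^2=\sum_\zeta|\hat u(\zeta)|^2|\hat v(\zeta)|^2
\le\sum_\zeta|\hat u(\zeta)|^2\sum_\xi|\hat v(\xi)|^2\le\|u\|^2\|v\|^2.
\end{equation}

\emph{The margin.} Let $u,v\in B$. Then $u*v\in\one^\perp$, so $u\circ v=\sqrt{2/p}\,(u*v)$. Each of $\hat u,\hat v$ has one nonzero entry, equal to $1$ or $i$. By \eqref{eq:product}, $u\circ v$ is a unit vector if the two frequencies agree, and zero otherwise. So Lemma~\ref{lem:network} applies with $N=4\cdot\frac{p-1}{2}$. Since $\tr L=\sqrt{2/p}\,(p-1)$, for $m\ge4(p-1)$ we get
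\[
\gamma^*=\gamma_L=\sqrt{\frac2{27}}\cdot\frac1{p^{1/2}(p-1)}.
\]
In particular, every maximum margin network attains equality in Lemma~\ref{lem:bound}.

\emph{The neurons.} Each nonzero neuron is therefore a multiple of some $(u,v,u\circ v)$, where $u,v$ are unit vectors giving equality throughout \eqref{eq:key}. Equality in the last step puts $u,v$ in $\one^\perp$. Equality in the step before says that $\hat u(\zeta)\hat v(\xi)=0$ whenever $\zeta\ne\xi$. As $\hat u$ and $\hat v$ are nonzero, both are supported on one common frequency $\zeta$. By \eqref{eq:product}, the coefficients of $u$, $v$ and $u\circ v$ at $\zeta$ are $e^{i\alpha}$, $e^{i\beta}$ and $e^{i(\alpha+\beta)}$ for some $\alpha,\beta\in\R$. The vector in $\one^\perp$ whose only nonzero coefficient is $e^{i\varphi}$ at $\zeta$ is $\sqrt{2/p}\,\cos(\varphi+2\pi\zeta a/p)$. This proves part~1.

\emph{The frequencies.} The nonzero linear map $y\mapsto\hat y(\zeta)$ vanishes on $\one$, and $w_1,\dots,w_m,\one$ span $\R^G$. So $\hat w_j(\zeta)\ne0$ for some $j$. This proves part~2.
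\end{proof}

\section{Proof for finite groups with real representations (Theorem~\ref{thm:group})}\label{app:group}

\begin{proof}
Let $B$ be the basis \eqref{eq:schur}. The coordinates of $u\in\R^G$ along the vectors $\rho^R_{rs}$ are the entries of the matrix
\[
\hat u(R):=\sqrt{d_R/n}\,\sum_au(a)R(a).
\]
Since $R(ab)=R(a)R(b)$, we have $\widehat{u*v}(R)=\sqrt{n/d_R}\;\hat u(R)\hat v(R)$. Let
\[
L=\sum_R\sqrt{d_R/n}\,\sum_{r,s}\rho^R_{rs}(\rho^R_{rs})^\top .
\]
This matrix sends $\one$ to zero and multiplies $V_R$ by $\sqrt{d_R/n}$, so $\widehat{u\circ v}(R)=\hat u(R)\hat v(R)$. Its entries are
\[
L_{xy}=\sum_R(d_R/n)^{3/2}\tr\big(R(x)R(y)^\top\big)=n^{-3/2}\sum_Rd_R^{3/2}\chi_R(xy^{-1}),
\]
so the hypothesis gives \ref{c1}. Submultiplicativity of the Frobenius norm gives \ref{c2}:
\begin{equation}\label{eq:keygroup}
\begin{aligned}
\|u\circ v\|^2&\le\sum_R\|\hat u(R)\|_F^2\,\|\hat v(R)\|_F^2\\
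&\le\sum_R\|\hat u(R)\|_F^2\sum_{R'}\|\hat v(R')\|_F^2\le\|u\|^2\|v\|^2.
\end{aligned}
\end{equation}

\emph{The margin.} The transform of $\rho^R_{rs}$ is the matrix unit $E_{rs}$ at $R$ and zero elsewhere. So the only nonzero convolutions of basis vectors are
\[
\rho^R_{rs}*\rho^R_{st}=\sqrt{n/d_R}\;\rho^R_{rt},
\]
and $L$ rescales each of them to unit length. Lemma~\ref{lem:network} applies with $N=\sum_Rd_R^3$. Since $\tr L=n^{-1/2}\sum_Rd_R^{5/2}$, the value $\gamma^*=\gamma_L$ is the one stated. Every maximum margin network thus attains equality in Lemma~\ref{lem:bound}.

\emph{The neurons.} Each nonzero neuron is a multiple of some $(u,v,u\circ v)$, where $u,v$ are unit vectors giving equality throughout \eqref{eq:keygroup}. Equality in the last two steps forces $u,v\in\one^\perp$ and $\|\hat u(R)\|_F\|\hat v(R')\|_F=0$ for $R\ne R'$. So $u$ and $v$ lie in one common $V_R$, and then so does $u\circ v$. This proves part~1.

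\emph{The representations.} The nonzero linear map $y\mapsto\hat y(R)$ vanishes on $\one$, and $w_1,\dots,w_m,\one$ span $\R^G$. So $\hat w_j(R)\ne0$ for some $j$. This proves part~2.
\end{proof}

\end{document}
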